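# Stochastic Particle Gradient Descent without Wasserstein Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic particle transport for entropy-regularized objectives when the Wasserstein gradient is available only through a biased stochastic estimator. The known convergence theorem for stochastic particle gradient descent requires a Wasserstein-smooth objective, which rules out any entropy term. We remove this requirement by querying the estimator at a Gaussian blur of the current law and averaging its output with the same Gaussian. For this explicit update, we prove sublinear rates under geodesic convexity and linear rates under strong convexity or the Polyak-Łojasiewicz condition. No regularity is assumed of the iterates, and in the convex case the non-entropic part may be merely Lipschitz. The objective bounds contain a term proportional to the bias times the elapsed time, and a matching lower bound shows that this term is necessary for the method. As an application, transport with a denoising score estimate reaches KL error $\epsilon$ for a log-Sobolev target in $\tilde O(\kappa^2d^{3/2}/\epsilon)$ steps.

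## 1 Introduction

A distribution defined as the minimizer of a functional $\mathcal L$ can be sampled by moving particles along the Wasserstein gradient flow (Jordan et al., 1998):
$$\frac{\mathrm d}{\mathrm dt}X_t=-\nabla_W\mathcal L(\mu_t)(X_t),\qquad X_t\sim\mu_t .$$
For the Kullback-Leibler (KL) divergence, this is score-based transport (Boffi & Vanden-Eijnden, 2023; Ilin et al., 2025). An Euler step with an estimated velocity gives stochastic particle gradient descent (SPGD) (Nitanda & Suzuki, 2017).

The paper *Deterministic Transport-Based Sampling via Wasserstein Gradient Flows*, cited below as [DTS], analyzes SPGD for estimators with squared bias $\tau$ and variance $\sigma^2$. Its Theorem 1 treats geodesically convex objectives, and its Theorem 2 treats the Polyak-Łojasiewicz (PL) condition. Both assume that the iterates stay absolutely continuous and that, for all $v\in L_2(\mu;\mathbb R^d)$,
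$$\mathcal L((id+v)_\sharp\mu)\le\mathcal L(\mu)+\langle\nabla_W\mathcal L(\mu),v\rangle_\mu+\tfrac L2\|v\|_\mu^2. \tag{1}$$
The sampling objectives that motivate these theorems have the form
$$\mathcal L(\mu)=F(\mu)+\lambda\,\mathrm{Ent}(\mu),\qquad\lambda>0. \tag{2}$$
None of them satisfies (1). For Gaussian $\mu$ and $v=-id$, the left side is infinite and the right side is finite.

We extend both theorems to (2), keeping the same bias and variance model. There are three contributions.

1. **Convergence without smoothness.** A Gaussian-smoothed SPGD step converges under geodesic convexity (Theorem 1), even if $F$ is only Lipschitz (Theorem 2), and under the PL condition (Theorem 3).

2. **Sharp effect of bias.** With an entropy term, bias accumulates in the objective in proportion to the elapsed time. We prove matching upper and lower bounds (Proposition 1).

3. **Denoising scores suffice.** The accuracy we require is the excess risk of denoising score matching. The resulting iteration counts are polynomial in the dimension (Section 3).

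**Motivations** Recent improvements of Wasserstein gradient descent concern acceleration (Tang et al., 2026; Nylöf et al., 2026; Ushiyama et al., 2026). The latter two cover entropy through a proximal step, which is itself an optimization problem over distributions. The plain explicit step can break down even with exact gradients (Xu & Li, 2025), and its guarantees are confined to regular classes of measures (Ta et al., 2026). To our knowledge, ours are the first global rates for an explicit transport step on (2) that allow $L_2$ bias and assume no regularity of the iterates. Appendix D discusses earlier work and the ideas we take from it.

**Notations** $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment, and $\mathcal P_2^r$ is its absolutely continuous part. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L_2(\mu;\mathbb R^d)$. The optimal map from $\mu\in\mathcal P_2^r$ to $\nu$ is $S_\mu^\nu$. We set $\mathrm{Ent}(\mu)=\int\mu\log\mu$, with value $+\infty$ outside $\mathcal P^r_2$, and $I(\mu)=\|\nabla\log\mu\|_\mu^2$. Finally, $\gamma_h=N(0,hI_d)$ and $\xi\sim\gamma_1$. The symbol $\mathsf E$ integrates over particles and $\xi$ with all vector fields frozen, while $\mathbf E$ integrates over the randomness of the estimators.

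## 2 Smoothed Wasserstein Gradient Descent

Let $F:\mathcal P_2\to\mathbb R$ have a Wasserstein gradient at every point of $\mathcal P_2^r$. Suppose that (2) has a minimizer $\mu_*$ and that $\mathcal L(\mu_0)<\infty$. Whenever $I(\rho)<\infty$, we write $\nabla_W\mathcal L(\rho)=\nabla_WF(\rho)+\lambda\nabla\log\rho$.

**Smoothed SPGD** Fix $h>0$ and let $Pg(x)=\mathsf E[g(x+\sqrt h\,\xi)]$. At step $k$, let $g_k$ be an estimator of $\nabla_W\mathcal L(\rho_k)$, where $\rho_k=\mu_k*\gamma_h$. This gradient exists whatever the regularity of $\mu_k$. The update is
$$X_{k+1}=X_k-\eta G_k(X_k),\qquad G_k=Pg_k,\qquad \mu_{k+1}=(id-\eta G_k)_\sharp\mu_k. \tag{3}$$
No noise is added to the particles. As in [DTS], we work with infinitely many particles.

For $\mu\in\mathcal P_2$ and $\rho=\mu*\gamma_h$, define the *entropy gap* and the *local covariance* by
$$D(\mu)=\mathrm{Ent}(\mu)-\mathrm{Ent}(\rho),\qquad \mathcal E_\mu(f,g)=\langle f,g\rangle_\rho-\langle Pf,Pg\rangle_\mu .$$
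We abbreviate $\mathcal E_\mu(g,g)$ to $\mathcal E_\mu(g)$. De Bruijn's identity gives $0\le D(\mu)\le hI(\mu)/2$. For any $\mu$ of finite entropy, lower semicontinuity gives $D(\mu)\to0$ as $h\to0$.

Let $\mathbf E_k$ be the expectation given $g_0,\dots,g_{k-1}$, and let $\bar g_k=\mathbf E_kg_k$.

**Assumption 1** (Estimator). *Almost surely, at every step:*

1. $\|\bar g_k-\nabla_W\mathcal L(\rho_k)\|_{\rho_k}^2\le\tau$ *and* $\mathbf E_k\|g_k-\bar g_k\|_{\rho_k}^2\le\sigma^2$.
2. $\eta\,\mathrm{Lip}(G_k)\le1/2$.

**Assumption 2** (Smoothness of $F$). *There are $L,\omega\ge0$ such that, for all $\mu\in\mathcal P_2^r$:*

1. *Inequality (1) holds with $F$ in place of $\mathcal L$.*
2. $\mathsf E|\nabla_WF(\mu*\gamma_h)(X+\sqrt h\xi)-\nabla_WF(\mu)(X)|^2\le\omega$, *where $X\sim\mu$ is independent of $\xi$.*

**Remark 1.** Assumption 1.1 is the estimator model of [DTS], applied at $\rho_k$. Assumption 1.2 replaces their hypothesis that the iterates are absolutely continuous. It concerns only the fitted field, and Section 3 enforces it by clipping.

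Let $\sigma_h^2$ be an upper bound on $\mathbf E_k\mathcal E_{\mu_k}(g_k-\bar g_k)$. One can always take $\sigma_h=\sigma$. If the noise $g_k-\bar g_k$ is $L'$-Lipschitz, one can take $\sigma_h^2=L'^2hd$. Our bounds use
$$\theta=(\sqrt\tau+\sqrt\omega)^2+\frac{2\lambda\eta\sigma_h^2}{h},\qquad B_T=\lambda D(\mu_0)+\eta T\theta,$$
together with $\Delta_k=\mathbf E\mathcal L(\mu_k)-\mathcal L(\mu_*)$ and $R=W_2(\mu_0,\mu_*)$.

**Convergence under geodesic convexity** We use convexity in its first-order form (Ambrosio et al., 2008).

**Assumption 3** (Geodesic convexity). *There is $c\ge0$ such that, for all $\mu\in\mathcal P_2^r$ and $\nu\in\mathcal P_2$,*
$$F(\nu)\ge F(\mu)+\langle\nabla_WF(\mu),S_\mu^\nu-id\rangle_\mu+\tfrac c2W_2^2(\mu,\nu).$$

**Example 1.** Let $F(\mu)=\int V\,\mathrm d\mu+\frac12\iint U(x-y)\,\mathrm d\mu\,\mathrm d\mu$, where $U$ is even and $\nabla V,\nabla U$ have Lipschitz constants $L_V,L_U$. Assumption 2 holds with $L=L_V+2L_U$ and $\omega=L^2hd$. Assumption 3 holds if $V$ is $c$-strongly convex and $U$ is convex.

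**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, and run (3) with $\eta\le\min\{\frac1{2L},\frac h{4\lambda}\}$. Then every $\mu_k$ has finite entropy, and*
$$\frac1T\sum_{k=1}^T\Delta_k\le\frac{R^2}{\eta T}+2\eta\sigma^2+5B_T,\qquad 
\Delta_T\le\frac{R^2}{\eta T}+\Big(2+\frac{L\eta T}2\Big)\eta\sigma^2+6B_T.$$
*If $c>0$, then also*
$$\mathbf EW_2^2(\mu_T,\mu_*)+2\eta\Delta_T\le\Big(1-\frac{c\eta}2\Big)^TR^2+\frac{4\theta}{c^2}+\frac{4\eta\sigma^2}c+\frac{8B_T}c.$$

Appendix A contains the proof. The bounds have the shape of [DTS, Theorem 1], with $\theta$ in place of $\tau$ and the additional term $B_T$. Bias is now also allowed when $c=0$. When $c>0$, the horizon $\eta T=O(c^{-1}\log(R^2/\epsilon))$ suffices, so $B_T$ costs only a logarithmic factor in the tolerated bias.

If $\lambda=h=0$ and the iterates are absolutely continuous, the entropy gap drops out of the proof. The argument then returns the bounds of [DTS] up to constants.

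The next theorem dispenses with Assumption 2, so that neither part of the objective is smooth. It covers, for example, $F(\mu)=\int V\mathrm d\mu$ with $V$ convex and Lipschitz. The output is $\rho_k$, obtained by adding $\sqrt h\xi$ once at the end.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Suppose that $F$ is $A$-Lipschitz for $W_2$, with $\|\nabla_WF(\mu)\|_\mu\le A$ on $\mathcal P_2^r$, and that $m=(\mathsf E|Z-\mathsf EZ|^4)^{1/4}<\infty$ for $Z\sim\mu_*$. Run (3) with $\eta\le\frac h{4\lambda}$, and put $\Gamma^2=\frac{4\Delta_0}{\eta T}+8(A+\sqrt\tau)^2+3\sigma^2$. Then*
$$\frac1T\sum_{k=0}^{T-1}\big(\mathbf E\mathcal L(\rho_k)-\mathcal L(\mu_*)\big)\le\frac{W_2^2(\rho_0,\mu_*)}{\eta T}+\eta T\tau+\eta\Gamma^2+2\Gamma\sqrt{hd}+8m\Gamma\Big(\frac{\Gamma\sqrt h}\lambda\Big)^{1/3}.$$

Appendix B contains the proof. The first three terms are those of a biased subgradient method, although $\mathcal L$ is not Lipschitz. The last two vanish as $h\to0$ at a fixed horizon $\eta T$.

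**Convergence under the Polyak-Łojasiewicz condition** Here convexity is replaced by gradient domination.

**Assumption 4** (PL condition). *There is $c>0$ such that $c(\mathcal L(\rho)-\mathcal L(\mu_*))\le\|\nabla_W\mathcal L(\rho)\|_\rho^2$ for every $\rho=\mu*\gamma_h$ with $\mu\in\mathcal P_2$.*

**Example 2.** The condition holds for $\mathrm{KL}(\cdot\|\nu)$ when $\nu$ satisfies a log-Sobolev inequality. It holds when $F$ is a quadratic confinement plus a linearly convex functional with bounded first variation (Nitanda et al., 2022; Chizat, 2022). It also follows, with constant $2c$, from Assumption 3 with $c>0$.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and run (3) with $\eta\le\min\{\frac1{2L},\frac h{4\lambda},\frac1c\}$. Put $r_h=\sqrt{\omega hd}+Lhd/2$. Then*
$$\Delta_T\le\Big(1-\frac{c\eta}4\Big)^T\Delta_0+\frac{6\theta+2L\eta\sigma^2}c+B_T+r_h.$$
*If $c\eta T\ge4$, the blurred iterates satisfy a bound with no growing term:*
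$$\frac1T\sum_{k=T}^{2T-1}\big(\mathbf E\mathcal L(\rho_k)-\mathcal L(\mu_*)\big)\le\Big(1-\frac{c\eta}4\Big)^T\Delta_0+\frac{16\theta+4L\eta\sigma^2}c+\lambda D(\mu_0)+r_h.$$

Appendix C contains the proof.

**Necessity of the horizon term** For smooth PL objectives, [DTS] obtain an error of order $\tau/c$ at all large times. With entropy, the last iterate of (3) admits no such bound.

**Proposition 1.** *Let $d=\lambda=1$, $F(\mu)=\frac12\int x^2\mathrm d\mu$ and $\mu_0=\mu_*=\gamma_1$. Fix $\tau,t>0$ with $\tau t\le1$. For every sufficiently small $h$ there is a nonrandom field $g$ with the following property. Whenever $\eta=t/T\le h/4$, the choice $g_0=\dots=g_{T-1}=g$ satisfies Assumption 1 with $\sigma=0$, and*
$$\Delta_T\ge\eta T\tau/300.$$

Appendix E contains the proof. For this instance, Theorem 1 gives $\Delta_T\le6\eta T\tau+o(1)$ as $h\to0$, so the two bounds agree up to a constant.

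## 3 Application: Sampling with a Denoising Score

Let $\nu\propto e^{-V}$ belong to $\mathcal P_2$, with $\nabla V$ being $L$-Lipschitz. Take $\lambda=1$ and $F(\mu)=\int V\mathrm d\mu$, so that $\mathcal L(\mu)-\mathcal L(\mu_*)=\mathrm{KL}(\mu\|\nu)$.

Denoising score matching fits $\hat s_k$ by minimizing $\mathsf E|\hat s_k(X_k+\sqrt h\xi)+\xi/\sqrt h|^2$. Its excess risk over all fields is $\|\hat s_k-\nabla\log\rho_k\|_{\rho_k}^2$ (Vincent, 2011). We assume only that
$$\mathbf E_k\|\hat s_k-\nabla\log\rho_k\|_{\rho_k}^2\le\delta.$$
For $r\ge0$, let $\Pi$ be the projection onto the centered ball of radius $(\sqrt d+r)/\sqrt h$. We use $g_k=\nabla V+\Pi\circ\hat s_k$.

**Proposition 2** (Clipping). *This estimator satisfies*
$$\mathrm{Lip}(G_k)\le L+\frac{\sqrt d+r}h,\qquad \mathbf E_k\|g_k-\nabla_W\mathcal L(\rho_k)\|_{\rho_k}^2\le2\delta+\frac4he^{-r^2/2}.$$

**Corollary 1.** *Let $I(\mu_0)\le Ld$, as holds for $\mu_0=N(x_0,I_d/L)$, and let $\epsilon\in(0,1]$. There is a universal $c_0>0$ such that suitable $h,r,\eta$ give $\mathbf E\,\mathrm{KL}(\mu_T\|\nu)\le\epsilon$ in each of the following cases.*

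1. *The target satisfies $\mathrm{KL}(\rho\|\nu)\le\frac1{2\alpha}\|\nabla\log(\rho/\nu)\|_\rho^2$ for all $\rho$, and $\delta\le c_0\alpha\epsilon/\log(e+\Delta_0/\epsilon)$. Then $T=\tilde O(\kappa^2d^{3/2}/\epsilon)$ suffices, where $\kappa=L/\alpha$.*
2. *$V$ is convex, $\epsilon\le LR^2$, and $\delta\le c_0\epsilon^2/R^2$. Then $T=\tilde O(L^2R^4d^{3/2}/\epsilon^3)$ suffices.*

Appendix F contains both proofs. The guarantee holds for the law of the particles themselves, at the last iterate. Up to logarithms, the first count exceeds the Langevin bound of Vempala & Wibisono (2019) by a factor $\sqrt d$. That factor comes only from the Lipschitz bound in Proposition 2, and it disappears when $\mathrm{Lip}(G_k)=O(1/h)$.

## Conclusion

Gaussian smoothing extends the convergence theory of biased SPGD to entropy-regularized objectives, with an explicit step and no regularity hypothesis on the iterates. The resulting accumulation of bias in the objective is determined up to a constant.

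The analysis has several limitations. It counts estimator calls with infinitely many particles and an exact Gaussian average, so it does not bound the samples needed to fit a score. It does not cover internal energies other than entropy. We do not claim that the dependence on $d$ and $\epsilon$ is optimal, or that the method outperforms Langevin algorithms.

## A Proof of Theorem 1

The proof rests on two facts. The entropy gap grows slowly along (3), and the smoothed score is a subgradient of the entropy up to twice that gap.

Let $\mu\in\mathcal P_2$ have finite entropy. Throughout the appendices, $X\sim\mu$, $Y=X+\sqrt h\xi\sim\rho$, $s=\nabla\log\rho$ and $\mathcal E=\mathcal E_\mu$. Differentiating $\rho$ gives Tweedie's formula
$$\mathsf E[\xi\mid Y]=-\sqrt h\,s(Y), \tag{4}$$
so $\|s\|_\rho^2\le d/h$. Since $Pg(X)=\mathsf E[g(Y)\mid X]$,
$$\mathcal E(f,g)=\mathsf E[f(Y)\cdot(g(Y)-Pg(X))],\qquad\mathcal E(g)=\mathsf E|g(Y)-Pg(X)|^2. \tag{5}$$

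**Lemma 1** (One transport step). *Let $g\in L_2(\rho;\mathbb R^d)$ and $G=Pg$, with $\eta\,\mathrm{Lip}(G)\le1/2$. Then $\mu'=(id-\eta G)_\sharp\mu$ belongs to $\mathcal P_2$, has finite entropy, and satisfies*
$$\mathrm{Ent}(\mu')\le\mathrm{Ent}(\mu)-\eta\langle s,g\rangle_\rho+\frac{\eta^2}h\mathcal E(g), \tag{6}$$
$$D(\mu')\le D(\mu)-\eta\,\mathcal E(s,g)+\frac{2\eta^2}h\mathcal E(g). \tag{7}$$

*Proof.* By Fubini, $g$ is square integrable under $N(x_0,hI_d)$ for some $x_0$. Cauchy-Schwarz then justifies differentiating under the integral at every $x$. Thus $G$ is smooth, with
$$\nabla G(x)=h^{-1/2}\,\mathsf E[g(x+\sqrt h\xi)\xi^\top].$$
Formula (4) and Bessel's inequality for the orthonormal family $1,\xi_1,\dots,\xi_d$ give
$$\mathsf E\,\mathrm{tr}\nabla G(X)=-\langle s,g\rangle_\rho,\qquad\mathsf E\|\nabla G(X)\|_{\rm F}^2\le\mathcal E(g)/h.$$
The map $id-\eta G$ is a bi-Lipschitz diffeomorphism. Hence $\mu'\in\mathcal P_2$, and
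$$\mathrm{Ent}(\mu')=\mathrm{Ent}(\mu)-\mathsf E\log\det(I_d-\eta\nabla G(X))$$
is finite. If $\|J\|_{\rm op}\le1/2$, then $|\mathrm{tr}J^j|\le2^{2-j}\|J\|_{\rm F}^2$ for $j\ge2$. Therefore
$$-\log\det(I_d-J)=\sum_{j\ge1}\frac{\mathrm{tr}J^j}j\le\mathrm{tr}J+\|J\|_{\rm F}^2.$$
This proves (6).

Next let $\rho'=\mu'*\gamma_h$, which is the law of $Y-\eta G(X)$. Given $Y$, let $\tilde X$ be a conditionally independent copy of $X$, and put $w=\eta(G(\tilde X)-G(X))$. Bayes' formula gives
$$\frac{\rho'(Y-\eta G(X))}{\rho(Y)}=\mathsf E\left[\frac{\gamma_h(Y-\tilde X+w)}{\gamma_h(Y-\tilde X)}\,\Big|\,X,Y\right].$$
Take logarithms, apply Jensen's inequality, and integrate:
$$\mathrm{Ent}(\rho')-\mathrm{Ent}(\rho)\ge-\frac1h\mathsf E[(Y-\tilde X)\cdot w]-\frac1{2h}\mathsf E|w|^2.$$
The pair $(\tilde X,Y)$ has the law of $(X,Y)$, so $\mathsf E[(Y-\tilde X)\cdot G(\tilde X)]=0$. Also, $\mathsf E[Y-\tilde X\mid X,Y]=-hs(Y)$. The first term on the right therefore equals $-\eta\langle Ps,G\rangle_\mu$.

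The conditional mean is the best predictor based on $Y$, so
$$\mathsf E|w|^2=2\eta^2\mathsf E\big|G(X)-\mathsf E[G(X)\mid Y]\big|^2\le2\eta^2\mathsf E|G(X)-g(Y)|^2=2\eta^2\mathcal E(g).$$
Thus $\mathrm{Ent}(\rho')\ge\mathrm{Ent}(\rho)-\eta\langle Ps,Pg\rangle_\mu-\eta^2\mathcal E(g)/h$. Subtracting this from (6) gives (7). ∎

By induction, every $\mu_k$ has finite entropy. From now on, $\beta=\sqrt\tau+\sqrt\omega$.

**Lemma 2** (Descent lemma). *Let Assumptions 1 and 2 hold, with $\eta\le\min\{\frac1{2L},\frac h{4\lambda}\}$. Then*
$$\mathbf E_k\mathcal L(\mu_{k+1})\le\mathcal L(\mu_k)-\frac\eta2\|\bar g_k\|_{\rho_k}^2+\eta\theta+\frac{L\eta^2\sigma^2}2, \tag{8}$$
$$\lambda\,\mathbf ED(\mu_k)\le B_k. \tag{9}$$

*Proof.* Drop the index $k$ and put $a=\nabla_WF(\mu)$. By Assumptions 1.1 and 2.2,
$$\bar g(Y)=a(X)+\lambda s(Y)+e,\qquad\mathsf E|e|^2\le\beta^2. \tag{10}$$
Add Assumption 2.1, with $v=-\eta G$, to $\lambda$ times (6). Then apply $\mathbf E_k$:
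$$\mathbf E_k\mathcal L(\mu')\le\mathcal L(\mu)-\eta\,\mathsf E[(\bar g(Y)-e)\cdot\bar g(Y)]+\frac{L\eta^2}2(\|P\bar g\|_\mu^2+\sigma^2)+\frac{\lambda\eta^2}h(\mathcal E(\bar g)+\sigma_h^2).$$
Both second-order coefficients are at most $\eta/4$, and $\|P\bar g\|_\mu^2+\mathcal E(\bar g)=\|\bar g\|_\rho^2$. Since $\mathsf E[e\cdot\bar g(Y)]\le\beta^2+\|\bar g\|_\rho^2/4$, we obtain (8).

The variable $\bar g(Y)-P\bar g(X)$ is orthogonal to $a(X)$. Hence (5) and (10) give
$$\lambda\mathcal E(s,\bar g)=\mathcal E(\bar g)-\mathsf E[e\cdot(\bar g(Y)-P\bar g(X))]\ge\tfrac12\mathcal E(\bar g)-\tfrac12\beta^2.$$
Inserting this in (7) and using $2\lambda\eta/h\le1/2$, we get
$$\lambda\mathbf E_kD(\mu')\le\lambda D(\mu)-\frac\eta2\mathcal E(\bar g)+\frac{\eta\beta^2}2+\frac{2\lambda\eta^2}h(\mathcal E(\bar g)+\sigma_h^2)\le\lambda D(\mu)+\eta\theta.$$
Summing over the steps proves (9). ∎

The next lemma uses the symmetrized Talagrand inequality of Fathi (2018), a dual form of the functional Blaschke-Santaló inequality. After rescaling, it states that for $p,q\in\mathcal P_2$ with $p$ centered,
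$$W_2^2(p,q)\le2h\big(\mathrm{KL}(p\|\gamma_h)+\mathrm{KL}(q\|\gamma_h)\big). \tag{11}$$

**Lemma 3** (Approximate subgradient). *If $\mu,\nu\in\mathcal P_2$ have finite entropy, then*
$$\langle Ps,S_\mu^\nu-id\rangle_\mu\le\mathrm{Ent}(\nu)-\mathrm{Ent}(\mu)+2D(\mu)-hI(\rho).$$

*Proof.* Let $Z=S_\mu^\nu(X)$. Write $\mathrm{Cov}$ for the trace of the cross-covariance matrix. For $v\in L_2(\mu;\mathbb R^d)$, formula (4) and $\mathsf E[(Y-X)\cdot v(X)]=0$ give
$$\langle Ps,v\rangle_\mu=\frac1h\mathsf E\big[(\mathsf E[X\mid Y]-X)\cdot v(X)\big]=-\frac1h\mathsf E\,\mathrm{Cov}(X,v(X)\mid Y).$$
Formula (4) also gives $\mathsf E\,\mathrm{Cov}(X,X\mid Y)=h(d-hI(\rho))$. Hence
$$\langle Ps,S_\mu^\nu-id\rangle_\mu=d-hI(\rho)-\frac1h\mathsf E\,\mathrm{Cov}(X,Z\mid Y). \tag{12}$$

Let $\mu^y$ and $\nu^y$ be the laws of $X$ and $Z$ given $Y=y$. The map $S_\mu^\nu$ is the gradient of a convex function, so it also couples $\mu^y$ and $\nu^y$ optimally. The coupling remains optimal after centering both laws. Apply (11) to the centered laws. Their second moments cancel, leaving
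$$-\frac1h\mathrm{Cov}(X,Z\mid Y=y)\le\mathrm{Ent}(\mu^y)+\mathrm{Ent}(\nu^y)+d\log(2\pi h). \tag{13}$$

Since $\nu$ is absolutely continuous, $X=S_\nu^\mu(Z)$ almost surely. The two conditional densities are therefore
$$\mu^y(x)=\frac{\mu(x)\gamma_h(y-x)}{\rho(y)},\qquad\nu^y(z)=\frac{\nu(z)\gamma_h(y-S_\nu^\mu(z))}{\rho(y)}.$$
The logarithm of each factor is integrable under the joint law. It follows that
$$\mathsf E[\mathrm{Ent}(\mu^Y)+\mathrm{Ent}(\nu^Y)]=\mathrm{Ent}(\mu)+\mathrm{Ent}(\nu)-2\,\mathrm{Ent}(\rho)-d\log(2\pi eh).$$
Average (13) over $Y$ and substitute in (12). ∎

**Lemma 4.** *Suppose that nonnegative numbers satisfy $w_{k+1}^2+2\eta d_k\le w_k^2+2\eta bw_k+2\eta M_k$ for $0\le k<T$. With $t=\eta T$,*
$$\frac1T\sum_{k<T}d_k\le\frac{w_0^2}t+\frac2T\sum_{k<T}M_k+tb^2.$$

*Proof.* Put $Q_k=(w_0^2+2\eta\sum_{j<k}M_j)^{1/2}$. Since $w_{k+1}^2\le(w_k+\eta b)^2+2\eta M_k$, induction gives $w_k\le Q_k+k\eta b$. Summing the hypothesis yields
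$$2\eta\sum_{k<T}d_k\le Q_T^2+2tbQ_T+t^2b^2\le2Q_T^2+2t^2b^2.$$
Divide by $2t$. ∎

*Proof of Theorem 1.* Put $W=W_2(\mu_k,\mu_*)$ and $v=S_{\mu_k}^{\mu_*}-id$. Coupling $X-\eta G_k(X)$ with $X+v(X)$ gives
$$\mathbf E_kW_2^2(\mu_{k+1},\mu_*)\le W^2+2\eta\langle P\bar g_k,v\rangle_{\mu_k}+\eta^2(\|\bar g_k\|_{\rho_k}^2+\sigma^2).$$
By (10), Assumption 3 and Lemma 3,
$$\langle P\bar g_k,v\rangle_{\mu_k}\le\mathcal L(\mu_*)-\mathcal L(\mu_k)-\frac c2W^2+2\lambda D(\mu_k)+\beta W.$$
Add $2\eta$ times (8), which cancels the term $\|\bar g_k\|_{\rho_k}^2$. Take expectations and use (9). With $w_k^2=\mathbf EW_2^2(\mu_k,\mu_*)$ and $M=2B_T+\eta\sigma^2$, we obtain, for $k<T$,
$$w_{k+1}^2+2\eta\Delta_{k+1}\le(1-c\eta)w_k^2+2\eta\beta w_k+2\eta M. \tag{14}$$

Lemma 4 and $\eta T\beta^2\le B_T$ give the first bound. By (8), $\Delta_T\le\Delta_k+\eta T(\theta+L\eta\sigma^2/2)$ for all $k\le T$. Averaging over $k$ gives the second bound.

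Now let $c>0$. Testing Assumptions 2.1 and 3 on a translation shows $c\le L$, so $c\eta\le1/2$. Since $2\beta w_k\le cw_k^2/2+2\theta/c$, inequality (14) implies
$$w_{k+1}^2+2\eta\Delta_{k+1}\le(1-c\eta/2)w_k^2+2\eta(\theta/c+M).$$
Iterating this inequality proves the third bound. ∎

## B Proof of Theorem 2

Without Assumption 2 we have no small bound on the entropy gap. We instead show that an optimal map varies little at the scale $\sqrt h$.

**Lemma 5.** *For $S=S_\rho^{\mu_*}$, we have $\mathcal E(S)^{1/2}\le3m(\sqrt h\|s\|_\rho)^{1/3}$.*

*Proof.* Condition on $X=x$. The map $\xi\mapsto S(x+\sqrt h\xi)$ is the gradient of a convex function. It therefore maximizes the correlation with $\xi$ among all random vectors with the same law, which we call $p_x$.

Draw $Z_1,Z_2\sim p_x$ independently of each other and of $\xi$. Let $Z'$ be whichever has the larger inner product with $\xi$. Given $Z_1\ne Z_2$, each is chosen with probability $1/2$, so $Z'\sim p_x$. Hence
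$$\mathsf E[S(x+\sqrt h\xi)\cdot\xi]\ge\mathsf E[Z'\cdot\xi]=\tfrac12\mathsf E|(Z_1-Z_2)\cdot\xi|\ge\frac{\mathsf E|Z_1-\mathsf EZ_1|}{\sqrt{2\pi}}.$$

Put $N=S(Y)-PS(X)$. Integrating over $x$ and using (4),
$$\mathsf E|N|\le-\sqrt{2\pi h}\,\mathsf E[(S(Y)-\mathsf ES(Y))\cdot s(Y)]\le\sqrt{2\pi h}\,m\|s\|_\rho.$$
Also, $\|N\|_{L_4}\le2m$. The claim follows from $\|N\|_{L_2}\le\|N\|_{L_1}^{1/3}\|N\|_{L_4}^{2/3}$. ∎

*Proof of Theorem 2.* Let $t=\eta T$, $s_k=\nabla\log\rho_k$ and $A'=A+\sqrt\tau$, so that $\|\bar g_k-\lambda s_k\|_{\rho_k}\le A'$. Put $q^2=\frac1T\sum_{k<T}\mathbf E\|g_k\|_{\rho_k}^2$, which is finite by (4).

We first bound $q$. Inequality (6) and $\lambda\eta/h\le1/4$ give
$$\begin{aligned}\lambda\mathbf E_k\mathrm{Ent}(\mu_{k+1})-\lambda\mathrm{Ent}(\mu_k)&\le-\tfrac{3\eta}4\|\bar g_k\|_{\rho_k}^2+\eta A'\|\bar g_k\|_{\rho_k}+\tfrac\eta4\sigma^2\\&\le-\tfrac\eta2\mathbf E_k\|g_k\|_{\rho_k}^2+\eta A'^2+\tfrac{3\eta}4\sigma^2.\end{aligned}$$
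Since $F$ is Lipschitz, for every $n\le T$,
$$\lambda\mathrm{Ent}(\mu_0)-\lambda\mathrm{Ent}(\mu_n)\le\Delta_0+AW_2(\mu_0,\mu_n)\le\Delta_0+A\eta\sum_{k<n}\|g_k\|_{\rho_k}.$$
These two displays show that the entropies are integrable, and that
$$q^2/2\le\Delta_0/t+Aq+A'^2+3\sigma^2/4.$$
Using $Aq\le q^2/4+A^2$, we get $q\le\Gamma$. Consequently, $\frac1T\sum_{k<T}\mathbf E\|s_k\|_{\rho_k}^2\le(2\Gamma/\lambda)^2$.

Now put $v=S_{\rho_k}^{\mu_*}-id$. Coupling $Y-\eta G_k(X)\sim\rho_{k+1}$ with $Y+v(Y)$ gives
$$\mathbf E_kW_2^2(\rho_{k+1},\mu_*)\le\|v\|_{\rho_k}^2+2\eta\big(\langle\bar g_k,v\rangle_{\rho_k}-\mathcal E(\bar g_k,v)\big)+\eta^2\mathbf E_k\|g_k\|_{\rho_k}^2.$$
Because $I(\rho_k)<\infty$, the entropy satisfies the tangent inequality $\mathrm{Ent}(\mu_*)\ge\mathrm{Ent}(\rho_k)+\langle s_k,v\rangle_{\rho_k}$ (Ambrosio et al., 2008, Chapter 10). With Assumption 3, this yields
$$\langle\bar g_k,v\rangle_{\rho_k}\le\mathcal L(\mu_*)-\mathcal L(\rho_k)+\sqrt\tau\|v\|_{\rho_k}.$$
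We bound $|\mathcal E(\bar g_k,v)|$ by Cauchy-Schwarz, Lemma 5 and $\mathcal E(id)=hd$. Lemma 4 then applies with $w_k^2=\mathbf EW_2^2(\rho_k,\mu_*)$, $d_k=\mathbf E\mathcal L(\rho_k)-\mathcal L(\mu_*)$, $b=\sqrt\tau$ and
$$M_k=\mathbf E\Big[\tfrac\eta2\|g_k\|_{\rho_k}^2+\|\bar g_k\|_{\rho_k}\big(\sqrt{hd}+3m(\sqrt h\|s_k\|_{\rho_k})^{1/3}\big)\Big].$$
By Cauchy-Schwarz and Jensen, the average of the $M_k$ is at most
$$\eta\Gamma^2/2+\Gamma\sqrt{hd}+3m\Gamma(2\Gamma\sqrt h/\lambda)^{1/3}.$$
The theorem follows because $6\cdot2^{1/3}<8$. ∎

## C Convergence Proof under the PL Condition

We first show that
$$\mathcal L(\mu)\le\mathcal L(\rho)+\lambda D(\mu)+r_h. \tag{15}$$
Partition $\mathbb R^d$ into dyadic cubes $Q$ of side $2^{-n}$. On each cube, let $S_n$ transport $\rho(\cdot\mid Q)$ to the law of $X$ given $Y\in Q$. Then $(S_n)_\sharp\rho=\mu$. Moreover, $\langle\varphi,S_n\rangle_\rho=\mathsf E[\varphi(Y)\cdot X]$ whenever $\varphi\in L_2(\rho;\mathbb R^d)$ is constant on the cubes.

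The norm $\|S_n\|_\rho$ does not depend on $n$. By density, $\langle\varphi,S_n\rangle_\rho\to\mathsf E[\varphi(Y)\cdot X]$ for every $\varphi\in L_2(\rho;\mathbb R^d)$. In particular, $\|S_n-id\|_\rho^2\to hd$. Apply Assumption 2.1 at $\rho$ with $v=S_n-id$ and let $n\to\infty$:
$$F(\mu)\le F(\rho)+\mathsf E[\nabla_WF(\rho)(Y)\cdot(X-Y)]+Lhd/2.$$
Since $\mathsf E[\nabla_WF(\mu)(X)\cdot(X-Y)]=0$, the middle term is at most $\sqrt{\omega hd}$. This proves (15).

*Proof of Theorem 3.* We have $\|\bar g_k\|_{\rho_k}^2\ge\frac12\|\nabla_W\mathcal L(\rho_k)\|_{\rho_k}^2-\tau$. Thus (8) and Assumption 4 give
$$\Delta_{k+1}\le\Delta_k-\frac{c\eta}4\big(\mathbf E\mathcal L(\rho_k)-\mathcal L(\mu_*)\big)+\frac{3\eta\theta+L\eta^2\sigma^2}2. \tag{16}$$
By (15) and (9), the expression in parentheses is at least $\Delta_k-B_T-r_h$ for $k<T$. Iterating gives the first claim.

Summing (16) over $T\le k<2T$ bounds the left side of the second claim by
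$$\frac{4\Delta_T}{c\eta T}+\frac{6\theta+2L\eta\sigma^2}c.$$
Insert the first claim. The part $\eta T\theta$ of $B_T$ contributes $4\theta/c$. For the remaining terms, use $4/(c\eta T)\le1$. ∎

## D Background on Smoothed Transport

Smoothing the score is an established idea. With exact gradients, (3) is an Euler step for $\mu\mapsto\mathcal L(\mu*\gamma_h)$. Related regularizations underlie blob methods (Lions & Mas-Gallic, 2001; Carrillo et al., 2019). Huix et al. (2024) study this objective for variational inference with Gaussian mixtures. Their optimization results are a descent lemma and convergence of the gradient norm, under a moment bound along the trajectory.

The first-order term in (6) is also known in continuous time. Dissipation of the unsmoothed entropy is a standard compactness tool for nonlocal diffusion (Lions & Mas-Gallic, 2001; Craig et al., 2023). Balasubramanian (2026) uses a related identity for finite-particle drifting dynamics. The additions here are the discrete control of the entropy gap in (7) and (9), and the subgradient inequality of Lemma 3. Together they give last-iterate bounds for the unsmoothed law with an inexact estimator.

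Combining a distance recursion with a descent lemma follows [DTS]. Inequalities like (14) also drive the analyses of Langevin algorithms by Durmus et al. (2019) and of proximal algorithms by Salim et al. (2020). There, the entropy is handled by Brownian noise or by an implicit step.

Among deterministic samplers, Ilin et al. (2025) prove entropy dissipation with score error in continuous time. The guarantees of He et al. (2022) and Han et al. (2024) assume source conditions or derivative bounds along the evolution.

## E Proof of Proposition 1

Put $a=\sqrt\tau/6$ and $b=a\sqrt t\le1/6$. For small $h$, let $K\ge h^{-1/2}$ solve $Ke^{-K^2h/2}=t^{-1/2}$. Then $K^2h\sim\log(1/h)$, so $K^2h\to\infty$ and $K^2h^2\to0$.

Take $g(y)=a\sin(Ky)$, so that $Pg(x)=a\sin(Kx)/(K\sqrt t)$. In the variable $z=Kx$, one step of (3) is
$$\psi(z)=z-(b/T)\sin z.$$
In particular, $\eta\,\mathrm{Lip}(Pg)=b/T\le1/2$. Below, $C$ is a universal constant, and $o(1)$ refers to $h\to0$, uniformly in $T$ and $k\le T$.

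*The bias is admissible.* The $k$-fold iterate $\psi^k$ has derivative in $[1-b,e^b]$. Its inverse is therefore $id+q$, where $q$ is $2\pi$-periodic, $|q|\le b$ and $|q'|\le2b$. The density of $\mu_k$ with respect to $\gamma_1$ is
$$w(x)=(1+q'(Kx))\exp\Big(-\frac{xq(Kx)}K-\frac{q(Kx)^2}{2K^2}\Big).$$
Thus $w(x)=1+q'(Kx)+w_1(x)$ with $|w_1(x)|\le Ce^{|x|}/K$, and $w(x)\ge e^{-|x|}/C$.

Let $h'=h/(1+h)$ and $H(y)=(w*\gamma_{h'})(y/(1+h))$. Completing the square gives $\rho_k=\gamma_{1+h}H$, and so
$$\nabla_W\mathcal L(\rho_k)(y)=h'y+H'(y)/H(y).$$
The function $q'$ has mean zero and Fourier coefficients of modulus at most $2b$. Consequently,
$$|H'(y)|\le4b\sum_{n\ge1}nKe^{-n^2K^2h'/2}+\frac{Ce^{|y|}}{K\sqrt h}\le4a+o(1)e^{|y|}.$$
The same decomposition gives $|H(y)-1|\le o(1)e^{|y|}$, and the lower bound on $w$ gives $H(y)\ge e^{-|y|}/C$.

Dominated convergence now yields $\int(H'^2/H)\,\mathrm d\gamma_{1+h}\le16a^2+o(1)$. The term $h'y$ has norm $o(1)$ in $L_2(\rho_k)$. Hence, for small $h$,
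$$\|g-\nabla_W\mathcal L(\rho_k)\|_{\rho_k}\le5a+o(1)\le\sqrt\tau.$$

*The objective grows.* Since $T\ge4t/h\to\infty$, the map $\psi^T$ converges uniformly to the time-$b$ flow of $\dot z=-\sin z$. This flow multiplies $\tan(z/2)$ by $e^{-b}$.

The law of $KX_0$ modulo $2\pi$ tends to the uniform law, under which $\zeta=\tan(z/2)$ is standard Cauchy. Therefore
$$\int\cos(Kx)\,\mathrm d\mu_T\to\mathsf E\,\frac{1-e^{-2b}\zeta^2}{1+e^{-2b}\zeta^2}=\tanh\frac b2,\qquad\int\cos(Kx)\,\mathrm d\gamma_1\to0.$$
Pinsker's inequality gives $\Delta_T=\mathrm{KL}(\mu_T\|\gamma_1)\ge\frac12\tanh^2(b/2)-o(1)$. Finally, $\tanh x\ge x-x^3/3$ and $b^2=\tau t/36\le1/36$ give $\frac12\tanh^2(b/2)\ge\tau t/290$. ∎

## F Proofs for Section 3

*Proof of Proposition 2.* The formula for $\nabla G$ in Lemma 1 gives $\mathrm{Lip}(Pf)\le\sup|f|/\sqrt h$ for bounded $f$. Also, $\mathrm{Lip}(P\nabla V)\le L$. This proves the first bound.

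Since $\Pi$ is nonexpansive, $\|\Pi\hat s-s\|_\rho\le\|\hat s-s\|_\rho+\|\Pi s-s\|_\rho$. By (4), Jensen's inequality, and the tail bound $\mathbb P(|\xi|>\sqrt d+z)\le e^{-z^2/2}$,
$$\|\Pi s-s\|_\rho^2\le\frac1h\mathsf E(|\xi|-\sqrt d-r)_+^2\le\frac1h\int_0^\infty2ze^{-(r+z)^2/2}\,\mathrm dz\le\frac2he^{-r^2/2}.$$
Squaring the triangle inequality gives the second bound. ∎

*Proof of Corollary 1.* In case 1, put $\ell=\log(e+\Delta_0/\epsilon)$ and $h=c_0\alpha\epsilon/(L^2d\ell)$. The Poincaré and Cramér-Rao inequalities imply $\alpha\le L$. In case 2, put $h=c_0\epsilon^2/(L^2dR^2)$. In both cases, $Lhd\le c_0\epsilon$ and $\delta\le L^2hd$. Choose
$$r^2=2\log\frac1{L^2h^2d},\qquad\eta=\frac h{4(\sqrt d+r)}.$$
By Proposition 2, Assumption 1 holds with $\tau=\sigma^2=\sigma_h^2=6L^2hd$, and all the step-size conditions are met. Moreover, $\theta\le CL^2hd$ and $D(\mu_0)+r_h\le2Lhd$, where $C$ is universal.

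In case 1, apply Theorem 3 with $c=2\alpha$ and $T=\lceil4\ell/(\alpha\eta)\rceil$. The first term is at most $e^{-2\ell}\Delta_0\le\epsilon/2$, and the others sum to at most $Cc_0\epsilon$.

In case 2, apply the last-iterate bound of Theorem 1 with $T=\lceil2R^2/(\epsilon\eta)\rceil$, so that $\eta T\le3R^2/\epsilon$. Again the first term is at most $\epsilon/2$, and the others sum to at most $Cc_0\epsilon$.

Taking $c_0$ small and substituting the value of $\eta$ gives both iteration counts. ∎
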